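# Optimism Without Epochs: A Matroid Dichotomy for Bandits in Correlated Markovian Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker plays a slate of arms in each round and observes the reward of each arm in it. The rewards depend on a hidden Markov state whose transitions depend on the whole slate. Algorithms for such environments usually hold their action fixed over long epochs so that the state can mix. We determine exactly when the standard upper confidence bound rule, which has no epochs and treats rewards as independent, succeeds anyway.

Suppose that rewards are noisy and that each arm has its own stationary mean. If the feasible slates are the bases of a matroid, then in every such environment the unmodified rule almost surely plays the best slate in all but $O(\log T)$ of the first $T$ rounds. Its expected regret is logarithmic once its exploration constant is large enough. For every other family of equal-sized slates, up to merging arms that always appear together, one environment forces linear regret under every slowly growing exploration schedule. Thus the rule needs no epochs for top-$k$ selection, concurrent experiments or spanning trees, but it fails for matchings.

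## 1. Introduction

A platform that interacts repeatedly with a user changes the user's state, and the effect of an action may take many rounds to settle. Fiez, Sekar and Ratliff (2018) model this by a hidden Markov chain that all actions share and each action steers. They show that UCB can have linear regret in this model, and they repair it by playing each action for epochs of growing length. Fiez, Sekar, Zheng and Ratliff (2018) carry this design over to matching incentives with users.

A system that does not know it has carryover will not use epochs. It will run a standard algorithm, often on several decisions at once. Three features make the outcome hard to predict.

- ***Hidden carryover.*** After each change of action, rewards are biased for an unknown time and in an unknown direction.
- ***Interference between arms.*** Changing one arm of a slate can disturb all the others, even those that stay in play.
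- ***Feedback.*** Biased rewards cause further changes of action, which cause further bias.

This paper shows that a single combinatorial property of the feasible slates decides whether optimism survives this loop.

### 1.1 Contributions and Organization

We ask: *for which families of slates does UCB, run exactly as for independent rewards, find the best stationary action in every noisy correlated Markovian environment?*

The answer is the matroids (Corollary 9).

1. On a matroid, UCB with exploration schedule $f$ plays a suboptimal slate in at most $O(f(T))$ rounds, plus a random initial period whose tail we bound (Theorem 6). It is given no information about the chain, and the transient interference between arms is arbitrary.
2. On every other family, there is an environment with Bernoulli rewards in which UCB has linear regret for every admissible $f$ (Theorem 8).

The distinction is invisible with independent rewards, where UCB has logarithmic regret on every family.

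Section 2 sets up the problem. Section 3 states the results and sketches the proofs, and Section 4 lists open questions. Appendix A collects notation, and Appendix B contains complete proofs.

### 1.2 Background and Related Work

The rule studied here is UCB1 (Auer et al., 2002) in its combinatorial form (Gai, Krishnamachari and Jain, 2012; Chen et al., 2013; Kveton et al., 2015). Kveton et al. (2014) analyze it on matroids. These works assume that rewards are independent over time.

For rewards that keep evolving while an arm is idle, the standard remedy is to restrict switching. Tekin and Liu (2012) and Gai, Krishnamachari and Liu (2012) use regenerative cycles of observed states. Liu et al. (2013), Grünewälder and Khaleghi (2019) and the two papers of Fiez et al. use growing epochs. Arora et al. (2012) use batches against adversaries with memory. Hira et al. (2026) treat hidden states with one arm per round. Their rarely switching algorithm has nearly logarithmic regret without prior knowledge, and logarithmic regret given a bound on the bias. Corollary 7 gives both rates, for noisy rewards, with a shared state, an arbitrary matroid and no restriction on switching.

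The closest idea is due to Boone (2023). For two independent Bernoulli arms, he shows that UCB keeps playing an explored arm while its rewards are good, whereas Thompson sampling does not. There this is a defect of UCB. Here it is what lets the state mix. Lemma 4 is related to the nonincreasing prevailing charge in Weber's (1992) proof of the Gittins index theorem. The form of our characterization recalls that of matroids by the greedy algorithm (Edmonds, 1971).

## 2. Preliminaries

### 2.1 Problem Statement

Let $\mathcal B$ be a family of at least two $k$-element subsets of $[m]$, called *slates*. Every arm belongs to some slate. Two arms are *twins* if they belong to the same slates. We call $\mathcal B$ **matroidal** if merging each class of twins into one element turns it into the family of bases of a matroid.

There is a hidden state $\theta_t$ in a finite set. In round $t$ the decision-maker picks $B_t\in\mathcal B$. The rewards $r_t(e)\in[0,1]$, $e\in B_t$, and the next state are drawn jointly from a law that depends only on $(\theta_t,B_t)$. Only the rewards are observed. Let $P_B$ be the transition matrix under slate $B$. Let $\mathcal F_t$ contain everything up to and including $\theta_t$ and $B_t$.

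**Assumption 1.** Each $P_B$ has a single recurrent class.

**Assumption 2.** There are numbers $\mu_e$ such that, for every $B\ni e$, the mean reward of $e$ under the stationary distribution of $P_B$ is $\mu_e$. The averages of $\mu$ over different twin classes are distinct.

**Assumption 3.** There is $\delta>0$ such that, for every state and slate, the $k$ rewards are all $0$ with probability at least $\delta$, and all $1$ with probability at least $\delta$.

An *environment* is a model satisfying these assumptions. For $k=1$ the dynamics are those of Fiez, Sekar and Ratliff, and Assumption 2 only excludes ties. For $k>1$ it says that the algorithm's additive model is correct at stationarity. It says nothing about transients.

**Remark.** Assumption 3 holds for conditionally independent Bernoulli rewards with means in $(0,1)$. It can always be enforced by passing the algorithm independent Bernoulli variables with means $(1+2r_t(e))/4$. Some noise is necessary: the counterexample of Fiez, Sekar and Ratliff has deterministic rewards.

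Write $\mu(B)=\sum_{e\in B}\mu_e$ and $\mu_*=\max_B\mu(B)$. We use the weak regret, counted over all rounds:
$$R(T)=T\mu_*-\mathbb E\sum_{t\le T}\sum_{e\in B_t}r_t(e).$$
Let $W(T)$ be the number of rounds $t\le T$ with $\mu(B_t)<\mu_*$.

**The algorithm.** Let $N_e(t)$ and $S_e(t)$ be the number of plays and the total reward of $e$ before round $t$. UCB plays every arm at least once in the first $m$ rounds. Afterwards, with any tie-breaking rule, it plays
$$B_t\in\arg\max_{B\in\mathcal B}\sum_{e\in B}U_e(t),\qquad U_e(t)=\frac{S_e(t)}{N_e(t)}+b_e(t),\qquad b_e(t)=\sqrt{\frac{f(t)}{N_e(t)}}.$$

Put $\varphi_t=\sqrt{f(t+1)/f(t)}$ and $\omega(t)=\sup_{u\ge t}u\log\varphi_u$. The schedule $f$ is **admissible** if it is positive, nondecreasing and unbounded, and $\omega(t)\to0$. This implies $f(t)=t^{o(1)}$. The values of $f$ for $t\le m$ do not matter, so the usual choice $\alpha\log t$ is admissible for every $\alpha>0$.

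### 2.2 Details on Technical Challenges

An arm *enters* at $t$ if it lies in $B_t\setminus B_{t-1}$, and *exits* at $t$ if it lies in $B_{t-1}\setminus B_t$. The arms of the first slate enter at $t=1$. A *run* of an arm is a maximal interval of rounds in which it is played. Round $t\ge2$ is a *switch* if $B_t\ne B_{t-1}$.

Every switch can bias every arm in play. An arm with only $O(\log T)$ plays could therefore have all its observations spoiled by the switches of other arms. Bounding the total number of switches by $o(T)$ does not rule this out. We must control switches locally, at the times when that arm is tried. Outside matroids there is a further obstacle.

**Example 1 (Misattribution, informally).** Let the slates be the perfect matchings of three users to three offers. Suppose that the identity matching looks best and that swapping the first two offers looks almost as good. Then the arms $(1,2)$ and $(2,1)$ are tried often, nearly always together, and briefly.

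Suppose that in the long run $(1,2)$ is better than it first appears, and $(2,1)$ is worse by the same amount. Their sum is estimated correctly, so nothing prolongs these trials. UCB becomes confident in two wrong estimates, and it rejects the matching that contains $(1,2)$ without $(2,1)$.

## 3. Regret Analysis

### 3.1 Regret Decomposition

By Assumptions 1 and 2, the Poisson equations have solutions $h_{e,B}$ with values in some interval $[0,H]$, $H\ge1$. That is, for $e\in B_t$,
$$X_t(e)=r_t(e)-\mu_e+h_{e,B_t}(\theta_{t+1})-h_{e,B_t}(\theta_t)$$
has mean zero given $\mathcal F_t$. If $e$ is played throughout an interval $J$, telescoping gives
$$\Big|\sum_{t\in J}\big(r_t(e)-\mu_e-X_t(e)\big)\Big|\le H\,(1+\#\{\text{switches in }J\}).\tag{1}$$
If the optimal slate is unique, there are at most $2W(T)$ switches. Telescoping between them and taking expectations gives the following.

**Proposition 1 (Regret Decomposition).** *If the optimal slate is unique, then $R(T)\le kH+k(1+2H)\,\mathbb E W(T)$.*

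### 3.2 Preliminaries for the Regret Bounds

The *polytope* of a family is the convex hull of the indicator vectors of its members.

**Proposition 2 (Gelfand, Goresky, MacPherson and Serganova, 1987).** *A nonempty family of sets of equal size is the family of bases of a matroid if and only if every edge of its polytope is a translate of the difference of two standard basis vectors.*

**Lemma 3 (Edges and Twins).** *If $\mathcal B$ is not matroidal, its polytope has an edge $\{B^0,B^1\}$ such that $B^1\setminus B^0$ contains two arms that are not twins. If $\mathcal B$ is matroidal, then for any weights a slate has maximum total weight if and only if it maximizes the sum of the average weights of its twin classes.*

Twins have equal counts. So in the matroidal case UCB acts as UCB on a matroid whose elements are the twin classes, each paying the average reward of its members. In that case we may assume that $\mathcal B$ is a family of bases, that there are at most $m$ arms, and that the $\mu_e$ are distinct. Let $\Delta$ be the least distance between two of them.

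Three facts follow directly from the definition of the index, for $t>m$.

- **(I1)** In round $t$, the quantity $N_eU_e=S_e+\sqrt{fN_e}$ does not decrease. If $e\in B_t$, it increases by at least $r_t(e)$.
- **(I2)** If $e\notin B_t$, then $U_e(t+1)=U_e(t)+\big(\sqrt{f(t+1)}-\sqrt{f(t)}\big)/\sqrt{N_e(t)}\le\varphi_tU_e(t)$.
- **(I3)** If $e\in B_t$ and $r_t(e)=0$, then $U_e(t+1)\le\varphi_t\big(1-\frac1{4N_e(t)}\big)U_e(t)$.

The next two lemmas are deterministic, and both assume that $\mathcal B$ is a family of bases.

**Lemma 4 (Arms Exit Only at a Low).** *Let $m<s\le t$.*

*(a) If $e$ is played throughout $[s,t)$ and $e\notin B_t$, then $U_e(t)\le U_e(s)\sqrt{f(t)/f(s)}$.*

*(b) If $e\notin B_{t-1}$, the same inequality holds, and also*
$$U_e(t)\le\Big(\frac{N_e(t)}{N_e(s)}\Big)^{\omega(s)}\Big(U_e(s)+\frac{\sqrt{f(t)}-\sqrt{f(s)}}{\sqrt{N_e(s)}}\Big).$$

**Lemma 5 (Rarely Played Arms Do Not Return Quickly).** *Let $\beta=3^{-m-1}$. For every $\ell_0$ there is $t_1$ with the following property. If $g$ enters at $u\ge t_1$ with $N_g(u)\le u^\beta$ and $r_u(g)=0$, then $g$ is not played in the next $\ell_0$ rounds.*

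### 3.3 Analysis for Matroidal Families

**Theorem 6 (Bound on Suboptimal Plays).** *Let $\mathcal B$ be matroidal. For every environment there are $A,c>0$, depending only on $m,H,\delta,\Delta$, with the following property. For every admissible $f$ there are a constant $C$ and a random time $\tau$ such that UCB satisfies, almost surely,*
$$W(T)\le\tau+mAf(T)\quad\text{for all }T,$$
*and $\mathbb P(\tau>n)\le Ce^{-cf(n)}$ for all $n$.*

*Proof (sketch).* By Lemma 5, switches involving a rarely played arm are sparse in every interval. If the other switches can be ignored, a long run of any arm therefore earns nearly its stationary mean.

Lemma 4 then corrects errors in both directions. An underestimated arm has a fixed chance of starting a run with good rewards, after which it is not dropped for a long time. An overestimated arm must keep entering to maintain its bias. Each entry has a fixed chance of lowering its index, and later rewards cannot undo that loss before its next entry.

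So frequently played arms have accurate indices. Their means are distinct, so they never trade places, and the other switches can indeed be ignored. An induction on time, started at a suitable scale, removes the circularity. The full proof is in Appendix B.4. ∎

Since $W(T)\le T$, we may replace $\tau$ by $\min(\tau,T)$. Proposition 1 then gives the following.

**Corollary 7 (Regret Bound).** *In the setting of Theorem 6,*
$$R(T)\le O\Big(f(T)+\sum_{t\le T}e^{-cf(t)}\Big)=o(T).$$
*For $f(t)=\alpha\log t$ this is $O(\log T+T^{1-c\alpha})$. If $f(t)/\log t\to\infty$, it is $O(f(T))$ in every environment.*

This covers one arm per round, any $k$ arms out of $m$, and the spanning trees of a graph. On a partition matroid, UCB consists of $k$ separate copies of UCB1. So $k$ uncoordinated experiments on the same user all find their best options, however they disturb one another in the transient.

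### 3.4 Analysis for All Other Families

**Theorem 8 (Linear Regret).** *Let $\mathcal B$ be non-matroidal. There are environments $\mathcal E_L$, $L\ge L_*$, with conditionally independent Bernoulli rewards, and a slate $B^0$ with $\mu(B^0)\le\mu_*-1/8$, such that the following holds for every admissible $f$.*

*In each $\mathcal E_L$, with positive probability, UCB plays $B^0$ in all but $O(f(T))$ of the first $T$ rounds. This probability tends to $1$ as $L\to\infty$. In each $\mathcal E_L$, $R(T)=\Omega(T)$.*

*Proof (sketch).* Lemma 3 supplies the structure of Example 1. We make $B^0$ look best, $B^1$ look worse by a small $\varepsilon$, and all other slates look worse by a constant. After $L$ rounds away from $B^0$, two arms of $B^1\setminus B^0$ change their means by $+1/4$ and $-1/4$.

These changes cancel on $B^1$. They barely move the index of any other slate that UCB tries, because the two arms have of order $f/\varepsilon^2$ plays, while that slate contains an arm with only $O(f)$. So long absences from $B^0$ stay rare, and the estimates stay wrong. The full proof is in Appendix B.5. ∎

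For $r\ge3$, the perfect matchings of $K_{r,r}$ have no twins, and no two of them differ by a single exchange. Theorem 8 therefore applies to them.

**Corollary 9 (Dichotomy).** *The following are equivalent.*

1. *$\mathcal B$ is matroidal.*
2. *For some admissible $f$, UCB has $R(T)\le o(T)$ in every environment.*
3. *For every admissible $f$, UCB has $W(T)=O(f(T))$ almost surely in every environment.*

#### 3.4.1 Discussion of Regret Bounds

The constants $A$ and $1/c$ in our proof grow at least exponentially with $H/\Delta$. Theorem 6 identifies the long-run behavior of UCB. It does not show that UCB matches a tuned epoch algorithm over short horizons.

The positive result does not extend to posterior sampling, even for $k=1$. Boone (2023) proves that, on two independent Bernoulli arms with distinct means in $(0,1)$, Thompson sampling with uniform priors almost surely plays the worse arm twice in a row only finitely often. For means $(1/4,1/2)$, there is thus an $n$ such that, with positive probability, arm 1 is never repeated after round $n$. Now raise the mean of arm 1 to $3/4$ whenever it is repeated. The same event keeps positive probability, so the regret is linear.

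## 4. Conclusion and Future Work

In noisy correlated Markovian environments, UCB corrects its own carryover bias exactly when the slates form a matroid up to twins. The reason is that in a matroid an arm is dropped only because of its own rewards or the slow growth of exploration. Elsewhere it can be dropped because of a partner's rewards.

Three questions remain open. We have not treated ties among the stationary means. We have not determined the correct dependence on $H$ and $\Delta$. Finally, we do not know the corresponding characterization when only the total reward of a slate is observed.

## Appendix A. Notation Table

| Notation | Meaning |
|---|---|
| $\mathcal B,\ B_t,\ k$ | Feasible slates, slate played in round $t$, slate size |
| $\mu_e,\ \mu_*,\ \Delta$ | Stationary mean, best slate value, least gap between means |
| $N_e,\ S_e,\ b_e,\ U_e$ | Count, total reward, bonus, index |
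| $f,\ \varphi_t,\ \omega$ | Exploration schedule and measures of its growth |
| $H,\ \delta$ | Bound on the Poisson solutions, noise level |
| $R(T),\ W(T)$ | Regret, number of suboptimal rounds |

## Appendix B. Proofs

We use the Azuma–Hoeffding inequality and three standard facts about matroids (Oxley, 2011).

- An element of a maximum-weight basis is never the strict minimum of a circuit.
- An element outside such a basis has minimum weight in its fundamental circuit.
- A circuit and a cocircuit never share exactly one element.

### B.1 Proof of Lemma 3

Keeping one coordinate per twin class maps the polytope of $\mathcal B$ affinely and bijectively onto that of the merged family. Hence it preserves edges. For an edge $\{B^0,B^1\}$, both $B^1\setminus B^0$ and $B^0\setminus B^1$ are nonempty unions of classes.

Suppose that both are always single classes. The graph of a polytope is connected, so all merged sets have equal size. By Proposition 2, $\mathcal B$ is matroidal. This proves the first claim.

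If $\mathcal B$ is matroidal, every edge trades one class for another. The two classes have equal size, because all slates do. So the two objectives in the lemma change with the same sign along every edge. A vertex maximizes a linear objective exactly when no neighbor is better, which proves the second claim. ∎

### B.2 Proof of Lemma 4

We may assume that $e$ lies in a circuit, since otherwise it is always played. For weights $w$, define
$$V(w)=\max_{\text{circuits }C\ni e}\ \min_{g\in C\setminus\{e\}}w_g .$$
If $B$ is a maximum-weight basis for $w$, then $w_e\ge V(w)$ when $e\in B$, and $w_e\le V(w)$ when $e\notin B$.

Suppose that $e\in B$ and that $w'_g\le\varphi w_g$ for all $g\notin B$. We claim that $V(w')\le\varphi V(w)$. Let $D$ be the fundamental cocircuit of $e$ with respect to $B$, with $e$ removed. It is disjoint from $B$ and meets every circuit through $e$. Hence
$$V(w')\le\max_{g\in D}w'_g\le\varphi\max_{g\in D}w_g .$$
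For $g\in D$, the fundamental circuit of $g$ contains $e$, and $g$ has minimum weight in it. So $w_g\le V(w)$, which proves the claim.

By (I2), the claim gives $V(U(u+1))\le\varphi_uV(U(u))$ whenever $e\in B_u$. In part (a), for $s<t$, it follows that
$$U_e(t)\le V(U(t))\le V(U(s))\sqrt{f(t)/f(s)}\le U_e(s)\sqrt{f(t)/f(s)}.$$

For (b), cut $[s,t)$ into rounds in which $e$ is idle and maximal intervals in which it is played. Each such interval is followed by an idle round. Apply (a) to the intervals and (I2) to the idle rounds. The multiplicative form of (I2) gives the first inequality. The additive form gives the second, because $u\ge N_e(u)+1$ implies
$$\prod_{u\in[s,t):\,e\in B_u}\varphi_u\le\big(N_e(t)/N_e(s)\big)^{\omega(s)}.\qquad∎$$

### B.3 Proof of Lemma 5

One of the $m+1$ intervals $(u^{3^i\beta},u^{3^{i+1}\beta}]$, $0\le i\le m$, contains none of the counts $N_e(u)$. Write it as $(n,n^3]$, so that $u^\beta\le n\le u^{1/3}$. Call an arm *light* if $N_e(u)\le n$. Then $g$ is light, and every arm that is not light has count above $n^3$.

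At most $mn$ rounds before $u$ contain a light arm. So some $s\in[u-mn-1,u)$ has no light arm in $B_s$. Let $C$ be the fundamental circuit of $g$ with respect to $B_s$. For $e\in C\setminus\{g\}$ and $u<t\le u+\ell_0$, (I1) gives
$$U_e(t)\ge U_e(s)\frac{N_e(s)}{N_e(t)}\ge U_g(s)\big(1-O(n^{-2})\big).$$

We also have $f(u+\ell_0)/f(s)=1+O(n/u)=1+O(n^{-2})$. Apply Lemma 4(b) from $s$ to $u$, then (I3), then (I2). If $g$ has not been played in $(u,t)$, we obtain
$$U_g(t)\le U_g(s)\Big(1-\frac1{4n}+O(n^{-2})\Big).$$
For large $u$, the arm $g$ is therefore the strict minimum of $C$ at time $t$, and $g\notin B_t$. Induction on $t$ completes the proof. ∎

### B.4 Proof of Theorem 6

Put $\varepsilon=\Delta/10$ and $\ell_0=\lceil2Hm/(\delta\varepsilon)\rceil$, and take $t_1$ from Lemma 5.

**Step 1: A local bias bound.** Call an entry or exit of $g$ at time $t$ *small* if $t\ge t_1$ and $N_g(t)\le t^\beta$. Call a switch *irregular* if it involves no small entry and no small exit. Define the martingale differences
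$$Z_t=\sum_{g\text{ with a small entry at }t}\Big(\mathbb P(r_t(g)=0\mid\mathcal F_t)-\mathbf 1\{r_t(g)=0\}\Big).$$
Let an interval $J$ contain $\sigma$ small entries. By Lemma 5, at most $m(1+|J|/\ell_0)$ of them have reward zero. Hence
$$\delta\sigma\le\sum_{t\in J}Z_t+m(1+|J|/\ell_0).$$

If a run of $g$ starts at $v\ge t_1$ and ends with a small exit at $t$, its entry is small, because $N_g(v)\le t^\beta-(t-v)\le v^\beta$. So $J$ contains at most $\sigma+m$ small exits, and at most $2\sigma+m$ switches that are not irregular.

Let $H_1=H(1+m+2m/\delta)$. Let $M_t^\pm(e)=X_t(e)\pm(2H/\delta)Z_t$ if $e\in B_t$, and zero otherwise. Let $\operatorname{irr}(J)$ count the irregular switches in $J$. If $e$ is played throughout $J$, then (1) gives, for both signs,
$$\pm\sum_{t\in J}\big(r_t(e)-\mu_e-M_t^\pm(e)\big)\le H_1+\varepsilon|J|+H\operatorname{irr}(J).\tag{2}$$

**Step 2: Constants and a good event.** We have $|M^\pm_t|\le1+H+2Hm/\delta$. By Azuma–Hoeffding and a union bound, there is $a$ such that any martingale started at zero with increments of this size stays above $-a-\varepsilon j$ at all steps $j$ with probability at least $1/2$. Set
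$$L=\Big\lceil\frac{H_1+a}{\varepsilon}\Big\rceil,\qquad p=\frac{\delta^L}2,\qquad \ell=\Big\lceil\frac{2H_1}{p\varepsilon}\Big\rceil,$$
$$C_0=\frac{50}{\delta^2},\qquad Q=\Big\lceil\frac{4H_1}\varepsilon\Big\rceil,\qquad K=Q^{\lceil QC_0\rceil+1},\qquad A=\frac{8K}{\varepsilon^2}.$$
Let $K_1\ge2K$ be an integer that is sufficiently large in terms of these constants. Put $K_2=K_1^{\lceil mC_0K_1\rceil}$ and $\eta=1/(4K_2)$. None of these constants depends on $f$.

Choose $t_2\ge\max(t_1,\ell,m+2)$ such that $4\omega(t)\le\varepsilon$ and $t^\beta\ge Af(t)+1$ for all $t\ge t_2$. Finally, let $n_1\ge n_{\min}$ be an integer, where $n_{\min}$ is sufficiently large in terms of all the above and $f$.

Call an entry of $e$ at $v$ *lucky* if all rewards in rounds $v,\dots,v+L-1$ equal $1$, and
$$\sum_{u=v+L}^{v+L+j-1}M^-_u(e)\ge-a-\varepsilon j\qquad\text{for all }j\le\ell.$$
Given $\mathcal F_v$, an entry is lucky with probability at least $p$.

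For each arm $e$, consider five sequences indexed by its plays and padded with zeros. Two are $M^\pm_t(e)$. The other three are the reward, the indicator of an entry with reward zero, and the indicator of a lucky entry, each minus its conditional mean given $\mathcal F_t$. Let $\mathcal G(n_1)$ be the event that, for all these sequences and all $n$, the first $n$ terms have a sum of absolute value at most $\eta\max(n,n_1)$.

Each sequence splits, by residues modulo $L+\ell$, into bounded martingale difference sequences. So Azuma–Hoeffding gives
$$\mathbb P(\mathcal G(n_1)^c)\le C'e^{-c'n_1},\tag{3}$$
with $c'$ independent of $f$. Steps 3 to 7 are deterministic and take place on $\mathcal G(n_1)$.

**Step 3: Entries are rare at most scales.** We claim that for every $e$ and $n\ge n_1$,
$$\sum_v\frac1{N_e(v)}\le C_0,\tag{4}$$
where $v$ ranges over the entries of $e$ with $n\le N_e(v)\le K_2n$ and $f(v)\le n$.

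These are consecutive entries $v_1<\dots<v_q$. Write $N_i=N_e(v_i)$ and $z_i=\mathbf 1\{r_{v_i}(e)=0\}$, and put
$$\Phi_i=U_e(v_i)\,(N_i/n)^{-\omega(n)}.$$
Then $\Phi_1\le2$. Also $\Phi_i\ge\delta/4$, because the empirical mean is at least $\delta-\eta\ge\delta/2$ and $K_2^{\omega(n)}\le2$. By (I3) and Lemma 4(b),
$$\Phi_{i+1}\le\Phi_i\Big(1-\frac{z_i}{4N_i}\Big)+\frac{\sqrt{f(v_{i+1})}-\sqrt{f(v_i)}}{\sqrt n}.$$
Summing gives $\sum_{i<q}z_i/N_i\le48/\delta$. By Abel summation and $\mathcal G(n_1)$,
$$\sum_{i\le q}\frac{\delta-z_i}{N_i}\le\frac{2\eta(K_2n+1)}n\le1.$$
These two bounds imply (4).

**Step 4: A starting scale.** Apply (4) with $n=n_1$ and sum over the arms. For some $n_0=K_1^in_1$ with $1\le i\le\lceil mC_0K_1\rceil$, the entries with count in $(n_0/K_1,n_0]$ contribute at most $1/K_1$. Hence there are at most $3mn_0/K_1$ entries $v$, over all arms $g$, with $N_g(v)\le n_0$ and $f(v)\le n_1$.

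Call a switch at $t$ *exceptional* if $t\le t_2$, or if $f(t)\le n_1$ and an arm with $N_g(t)\le n_0$ enters or exits. The number of exceptional switches is at most
$$I=7mn_0/K_1.$$

In Steps 5 and 6, fix $t$ and **suppose that at most $I$ irregular switches occur before $t$**. Fix $e$ and write $N=N_e(t)$.

**Step 5: If $N\ge n_0$, then $U_e(t)\ge\mu_e-4\varepsilon$.** Let
$$Y(u)=S_e(u)+\sqrt{f(u)N_e(u)}-(\mu_e-3\varepsilon)N_e(u).$$
Since $Y(1)=0$, there is a last time $s\le t$ with $Y(s)\ge0$. Let $\rho$ be the number of entries of $e$ in $(s,t)$. Each of them, say at $v$, has $U_e(v)<\mu_e-3\varepsilon$.

Suppose that such an entry is lucky, that $v\ge t_2$, and that its run contains no irregular switch. We show that the run is longer than $\ell$. If its length were $j\le\ell$, then (I1) and Lemma 4(a) would bound its total reward by
$$(N_e(v)+j)U_e(v)e^{\omega(v)j/v}-N_e(v)U_e(v)\le j\big(U_e(v)+4\omega(v)\big)<j(\mu_e-2\varepsilon).$$
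If $j\le L$, the total reward is $j$. If $j>L$, then (2) and luckiness show that it is at least
$$L+(j-L)(\mu_e-2\varepsilon)-H_1-a\ge j(\mu_e-2\varepsilon).$$
Both cases are contradictory.

So at most $t_2+I+N/\ell+1$ of the $\rho$ entries are lucky, where the last term allows for a run unfinished at $t$. On $\mathcal G(n_1)$, at least $p\rho-2\eta N$ are lucky. Summing (2) over the plays in $[s,t)$ now gives
$$-Y(t)\le H_1(\rho+1)+HI+2\eta N\le\frac{H_1N}{p\ell}+\frac{\varepsilon N}2\le\varepsilon N.$$
The middle inequality holds for large $K_1$ and $n_{\min}$, because $I\le7mN/K_1$. This proves the step.

**Step 6: If $N\ge\max(n_0,Af(t))$, then $U_e(t)\le\mu_e+5\varepsilon$.** Let $n=\lfloor N/K\rfloor$. Then $n\ge N/(2K)\ge n_1$ and $\sqrt{f(t)/n}\le\varepsilon/2$.

We first show that some $s\le t$ has $N_e(s)\ge n$ and $U_e(s)\le\mu_e+3\varepsilon$. Suppose not. Then for every integer $j\in[n,Kn]$, the first $j$ rewards of $e$ have average above $\mu_e+2\varepsilon$. Let $\rho(j)$ count the entries among these plays. By (2),
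$$2\varepsilon j\le H_1\rho(j)+\varepsilon j+HI+\eta j .$$
For large $K_1$ this gives $\rho(j)\ge\varepsilon j/(2H_1)\ge2j/Q$. Since $\rho(j)\le j$, at least $j$ entries have count in $[j,Qj)$ whenever $n\le j\le Kn/Q$. They contribute at least $1/Q$ to (4). There are more than $QC_0$ disjoint ranges of this form, which contradicts (4).

Take such an $s$. Let $v$ be the last time in $(s,t]$ with $e\notin B_{v-1}$, or $v=s$ if there is none. By Lemma 4(b),
$$U_e(v)\le(2K)^{\omega(n)}(\mu_e+3.5\,\varepsilon)\le\mu_e+4\varepsilon .$$
The arm is played throughout $[v,t)$. So (2) gives
$$NU_e(t)\le N(\mu_e+4\varepsilon)+H_1+HI+2\eta N+\sqrt{f(t)N}\le N(\mu_e+5\varepsilon).$$

**Step 7: Every irregular switch is exceptional.** Suppose not, and let $t>t_2$ be the first counterexample. Steps 5 and 6 then apply at times $t-1$ and $t$.

Every arm $g\in B_{t-1}\triangle B_t$ has $N_g(t)>t^\beta$. If one of them had $N_g(t)\le n_0$, then $t<(K_2n_1)^{1/\beta}$. Since $f(t)=t^{o(1)}$, we would have $f(t)\le n_1$, and the switch would be exceptional.

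So each of these arms has $N_g(t-1)\ge\max(n_0,Af(t))$. At both times its index lies in $[\mu_g-4\varepsilon,\mu_g+5\varepsilon]$. Their indices are therefore ordered strictly as their means.

Let $e$ have the largest mean in $B_{t-1}\triangle B_t$, and let $B$ be the one of the two slates that omits it. By basis exchange, $B-g+e$ is a basis for some $g\in B$ in the symmetric difference. This basis had a larger index than $B$ when $B$ was chosen, which is a contradiction.

Hence the conclusions of Steps 5 and 6 hold at all times.

**Step 8: Conclusion.** Let $t>m$ satisfy $f(t)\ge K_2n_1\ge n_0$. An arm with $N_e(t)<n_0$ has index above $1$. So every arm has $U_e(t)\ge\mu_e-4\varepsilon$.

Let $e\in B_t$ lie outside the optimal basis. The other arms of its fundamental circuit with respect to that basis have means at least $\mu_e+\Delta$. Since $e$ is not the strict minimum of this circuit at time $t$, we have $U_e(t)\ge\mu_e+6\varepsilon$. Step 6 then forces $N_e(t)<Af(t)$.

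Thus $W(T)\le\tau+mAf(T)$, where $\tau=m+\min\{t>m:f(t)\ge K_2n_1\}$. Take $n_1$ to be the least integer $\ge n_{\min}$ for which $\mathcal G(n_1)$ holds. The tail bound follows from (3), since $f(n-m)\ge f(n)/2$ for large $n$. ∎

### B.5 Proof of Theorem 8

The constants of Appendix B.4 are not used here, and their symbols are reassigned.

**The environment.** Take the edge $\{B^0,B^1\}$ from Lemma 3. There are arms $e_+,e_-\in B^1\setminus B^0$ and a slate $B^\dagger$ that contains $e_+$ but not $e_-$.

Choose weights $w$ whose maximizing slates are exactly $B^0$ and $B^1$. All slates have equal size, so we may scale and shift $w$ to get $|w_e-1/2|\le1/(32k)$. Let $2d>0$ be the gap between the largest slate weight and the next largest.

For a small $\varepsilon>0$, fixed in Step 3, choose $\nu$ with $\|\nu-w\|_\infty\le\varepsilon$ and $\nu(B^0)-\nu(B^1)=\varepsilon$. Write $\Delta_B=\nu(B^0)-\nu(B)$. Then
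$$\varepsilon\le d\le\Delta_B\le1/8\qquad\text{for }B\notin\{B^0,B^1\}.$$

Let $g_{e_\pm}=\pm1/4$, let $g_e=0$ for all other arms, and put $\mu=\nu+g$. Since $B^1\setminus B^0$ contains at least two twin classes, the constraint on $\nu$ is not parallel to any equation between two class averages. So a generic choice of $\nu$ makes the class averages of $\mu$ distinct.

The state of $\mathcal E_L$ lies in $\{0,\dots,L\}$ and starts at $0$. Playing $B^0$ resets it to $0$, and any other slate moves it from $\theta$ to $\min(\theta+1,L)$. Rewards are conditionally independent Bernoulli variables, with means $\mu$ in state $L$ and means $\nu$ in all other states.

Assumptions 1 to 3 hold, because $\mu=\nu$ on $B^0$. Moreover $\mu(B^\dagger)\ge\mu(B^0)+1/8$. No slate has mean reward above $\mu_*$ in any state, and $B^0$ always has mean $\mu(B^0)$. So $R(T)$ is at least $1/8$ times the expected number of plays of $B^0$. It remains to prove the two claims about probabilities.

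**An auxiliary process.** Fix a large $t_0$, and modify the environment so that the means are $\nu$ before round $t_0$, whatever the state. Put
$$C_1=5mk^2/d^2,\qquad \eta=\varepsilon/(20\sqrt{C_1}).$$
An integer $L_0$ is fixed in Step 4.

For each arm, list its rewards minus their conditional means in order of play, padded with zeros. Cut the list into blocks of length $L_0$. Call a play *bad* if the sum over its block exceeds $\eta L_0$ in absolute value. By Chebyshev's inequality, each block is bad with conditional probability at most $1/(\eta^2L_0)$.

Fix $\gamma\in(0,1)$. By Azuma–Hoeffding there is $n_1$, independent of $f$, $t_0$ and $L$, such that with probability at least $1-\gamma$ the following hold for every arm and every $n$:

- the first $n$ terms have a sum of absolute value at most $\eta\max(n,n_1)$;
- at most $2\max(n,n_1)/(\eta^2L_0)$ of the first $n$ plays are bad.

We work on this event. We take $t_0$ sufficiently large in terms of $f$, $n_1$ and the other constants, but independently of $L$.

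Let $\Lambda(t)$ count the rounds in $[t_0,t)$ with state $L$ and a slate other than $B^0$. We prove by induction that
$$\Lambda(t)\le f(t)/100.\tag{5}$$
This is trivial for $t\le t_0$. Assume it for all $t\le t'$, where $t'\ge t_0$. All rounds considered below are at most $t'$.

**Step 1: Upper bounds on counts.** Suppose $t>m$ and $f(t)\ge100n_1$. Then
$$\Big|\frac{S_e(t)}{N_e(t)}-\nu_e\Big|\le\eta+\min\Big\{1,\frac{n_1+\Lambda(t)}{N_e(t)}\Big\}\le\eta+\frac{b_e(t)}5.\tag{6}$$
If $B_t=B\ne B^0$, comparing the indices of the two slates gives $1.2\sum_{e\in B\setminus B^0}b_e(t)\ge\Delta_B-2k\eta$. So some $e\in B\setminus B^0$, which we call the *witness* of the round, satisfies
$$N_e(t)\le4k^2f(t)/\Delta_B^2.$$
Each such round increases the count of its witness. Hence, for $t\ge t_0/2$,
$$\#\{u\le t:B_u\notin\{B^0,B^1\}\}\le C_1f(t),\qquad \#\{u\le t:B_u\ne B^0\}\le C_1f(t)/\varepsilon^2.\tag{7}$$
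In particular, the arms of $B^0$ have counts at least $t/2$.

**Step 2: Lower bounds on counts.** Suppose that $B_t=B^0$ with $t\ge t_0/2$. For any other slate $B$, (6) gives
$$0.8\sum_{e\in B\setminus B^0}b_e(t)\le\Delta_B+2k\eta+1.2k\sqrt{2f(t)/t}\le1.6\,\Delta_B.$$
Therefore
$$N_e(t)\ge f(t)\ \text{ for all }e\notin B^0,\qquad N_{e_\pm}(t)\ge f(t)/(4\varepsilon^2).\tag{8}$$

**Step 3: The length of an excursion.** An *excursion* is a maximal interval $[v,v+\ell)$ of rounds up to $t'$ in which $B^0$ is not played. Consider one that contains a round $\ge t_0$. By (7), $v-1\ge t_0/2$ and $\ell\le v^{o(1)}$.

Put $F=f(v-1)$ and $b_e=b_e(v-1)$. Let $\chi$ be the number of bad plays of arms outside $B^0$ during the excursion, and let $D=2L_0+1+\chi$. For $t$ in the excursion, let $z_e(t)$ count the plays of $e$ in $[v,t)$. Let $y_e(t)$ count those that occur in rounds counted by $\Lambda$.

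Let $e\notin B^0$. We have $f(t)/F\le1+v^{-1+o(1)}$ and $N_e(t)\le v^{o(1)}$. So concavity gives
$$\sqrt{f(t)N_e(t)}\le\sqrt{FN_e(v)}+b_ez_e(t)/2+1 .$$
The centered rewards of $e$ in $[v,t)$ sum to at most $\eta z_e(t)+2L_0+\chi$. By (6), $U_e(v-1)\ge\nu_e+0.8\,b_e-\eta$. By (7), $b_e\ge\varepsilon/\sqrt{C_1}=20\eta$. Together these give
$$N_e(t)\big(U_e(t)-U_e(v-1)\big)\le D-b_ez_e(t)/5+g_ey_e(t).$$

By (I1), the index of an arm of $B^0$ falls by at most $v^{-1+o(1)}\le1/(kF)$ between $v-1$ and $t$. The slate $B^0$ had maximum index at $v-1$, and $B_t$ has maximum index at $t$. Using (8), we obtain
$$\sum_{e\in B_t\setminus B^0}\frac{b_ez_e(t)}{5N_e(t)}\le\frac{(k+1)D}F+\sum_{e\in B_t}\frac{g_ey_e(t)}{N_e(t)}.\tag{9}$$

Let $\ell_1$ be the number of rounds of the excursion that play $B^1$, and let $\ell_2=\ell-\ell_1$. In the rest of this step, $C$ denotes constants that depend only on $m,k,d$.

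*Rounds with $B_t\ne B^1$.* By (8), the last sum in (9) is at most $\varepsilon^2\ell/F$. The witness $e$ has $N_e(t)\le CF$, and hence $b_e\ge1/C$. So (9) gives $z_e(t)\le C(D+\varepsilon^2\ell)$. Each such round increases $z_e$ for its witness. Therefore
$$\ell_2\le C(D+\varepsilon^2\ell).$$

*The last round with $B_t=B^1$, if there is one.* The slate $B^1$ contains both $e_+$ and $e_-$, and $B^0$ contains neither. So $|y_{e_+}-y_{e_-}|\le\ell_2$, and (7) gives $|N_{e_+}-N_{e_-}|\le CF$. By (8), the last sum in (9) is
$$\frac14\Big(\frac{y_{e_+}}{N_{e_+}}-\frac{y_{e_-}}{N_{e_-}}\Big)\le\frac{\varepsilon^2\ell_2+C\varepsilon^4\ell}F .$$
By (7), the left side of (9) is at least $\varepsilon^3(\ell_1-1)/(CF)$. Therefore
$$\ell_1\le C(\varepsilon^{-3}D+\varepsilon\ell).$$

Add the two bounds, and fix $\varepsilon$ sufficiently small in terms of $m,k,d$. We obtain
$$\ell\le C_2(2L_0+1+\chi),\tag{10}$$
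where $C_2$ depends only on $m,k,d$.

**Step 4: Closing the induction.** Set
$$L_0=\lceil400\,mC_1C_2/(\varepsilon\eta)^2\rceil,\qquad L_*=\lceil2C_2(2L_0+1)\rceil,$$
and let $L\ge L_*$. Every round counted by $\Lambda(t'+1)$ lies in an excursion with $\ell>L$. For such an excursion, (10) gives $\ell\le2C_2\chi$. Sum over these excursions, and use (7) and the bound on bad plays:
$$\Lambda(t'+1)\le2C_2m\cdot\frac{2C_1f(t')}{\varepsilon^2\eta^2L_0}\le\frac{f(t')}{100}.$$
This proves (5). So in the auxiliary process, with probability at least $1-\gamma$, the bounds (7) hold for all large $t$.

The state is a function of the past slates. Hence the true and auxiliary processes have equivalent laws on the first $t_0-1$ rounds, and identical conditional laws afterwards. The event that (7) holds for all large $t$ therefore has positive probability in $\mathcal E_L$.

If $L\ge t_0$, the two processes coincide, and the probability is at least $1-\gamma$. Since $\gamma$ is arbitrary, it tends to $1$ as $L\to\infty$. Finally, neither $\nu$ nor $L_*$ depends on $f$. ∎
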